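\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\dent}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Optimal Multiplexing Gain of Private Key Generation with Curious Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the multiplexing gain $M-1$ of Xu, Ding and Dai can be improved. Alice and Bob have no direct link and generate a key through $M$ single-antenna relays and an unlimited public channel. The key must be hidden from each relay. The links are reciprocal, with real Gaussian block fading of coherence time $T$ that is unknown in advance. If the terminals transmit one at a time, as in that work, the optimal gain is exactly $(M-1)(T-1)/M$. If they may transmit simultaneously, it is exactly $T-1$ for every $M\geq3$, which is also the optimum with trusted relays. The value $T-1$ persists against $k$ colluding relays and an $N$-antenna eavesdropper whenever $M\geq k+2N+2$. Two relays are not enough for large $T$: if a relay can overhear while it transmits, the optimal gain lies between $2T/3$ and $2T/3+2$ for $T\geq3$. The converses allow adaptive inputs and interactive discussion under any fixed transmission schedule.
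\end{abstract}

\section{Introduction}
Key generation from correlated observations and public discussion goes back to \cite{maurer,ac}. In a pairwise-independent network (PIN) \cite{ye}, the observations come in independent pairs, one for each link. A wireless network becomes a PIN when its terminals take turns to send pilots, because the two ends of a link then estimate the same fading gain.

Lai, Liang and Du \cite{lai} used this fact to obtain keys that are hidden from the relays that help to produce them. With $M$ relays and no direct link, their XOR-based algorithm has multiplexing gain $\lfloor M/2\rfloor$. Xu, Ding and Dai \cite{xu} (see also \cite{xu2}) found the private key capacity of the resulting PIN and raised the gain to $M-1$. Their algorithm needs a coherence time $T\geq M+2$. It is optimal for the source that the pilots create, which leaves open whether other signals create a better source.

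Random signals are known to outperform pilots on a point-to-point link \cite{khisti}. With one untrusted relay, the users can hide their signals by transmitting together \cite{shimizu,aldaghri}. This protection weakens when a second relay hears a different mixture of the two signals. Schemes for several untrusted relays and multi-antenna terminals appear in \cite{thai}. To our knowledge, the optimal gain of the network in \cite{xu} was not known.

We optimize over all signals in that network. For non-colluding relays, the results are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Setting & Multiplexing gain\\
\hline
Pilots only, $T\geq M+2$ \cite{xu} & $M-1$\\
Time division, $M\geq2$ & $(M-1)(T-1)/M$\\
Simultaneous, $M\geq3$ & $T-1$\\
Simultaneous, $M=2$, $T\geq3$ & in $[2T/3,\ 2T/3+2]$\\
\hline
\end{tabular}
\end{center}
The second and third rows are exact, and both exceed $M-1$ whenever the algorithm of \cite{xu} applies. Three curious relays are thus as good as any number of trusted ones. The upper bound in the last row assumes that a relay can overhear while transmitting, and it leaves the additive constant open.

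Two ideas give the gain $T-1$. First, the users send superposed pilots with secret amplitudes. These tell the relays enough about the channel to align their signals, while the amplitudes themselves become key material. Second, each relay publishes one combination of the symbols it sent in two blocks. Alice and Bob can then solve for the same two unknowns, about which no relay has enough information.

The alignment draws on distributed zero-forcing \cite{rankov} and, for colluding relays, on the block pairing of ergodic alignment \cite{nazer,bassily}. The factor $T-1$ is familiar from noncoherent communication \cite{zheng}. The converses for the two exact results combine the conditional independence bound of \cite{tyagi} with heavy-tailed output laws as in \cite{lapidoth}. The entropy count for two relays is in the spirit of \cite{xie}, where $2/3$ arises for a multiple-access wiretap channel.

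\section{Cooperative Wireless Network Model}
Alice, Bob and $M\geq2$ relays each have one antenna. Relay $i$ is linked to Alice with gain $h_i$ and to Bob with gain $g_i$, in both directions. There are no other links. The gains are independent real zero-mean Gaussian variables with positive variances. They are redrawn independently every $T$ symbols, and nobody knows them in advance. The outputs are
\begin{align}
Y_A&=\textstyle\sum_i h_iX_i+Z_A,\qquad Y_B=\sum_i g_iX_i+Z_B,\nonumber\\
Y_i&=h_iX_A+g_iX_B+Z_i,
\end{align}
with independent $\mathcal N(0,1)$ noises. Alice and Bob obtain no output while they transmit. A curious relay obtains $Y_i$ in every symbol, although our schemes only require half-duplex relays.

We use the following definitions.
\begin{itemize}
\item A protocol over $n$ blocks fixes in advance which terminals transmit in each symbol. It is a \emph{time-division} protocol if at most one does. Each terminal has mean power at most $P$ over the symbols in which it transmits.
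\item The view $V_v$ of terminal $v$ consists of its local randomness and its outputs. Between any two symbols, and after the last, the terminals may exchange finitely many finite-valued public messages. These are denoted collectively by $F$. Every input, message and key is a function of the terminal's current view and the earlier messages.
\item The adversary consists of any set $\mathcal J$ of $k$ relays together with Eve, who has $N$ antennas. Each antenna hears all terminals through its own independent gains and noise of the above type. Her view is $V_E$. The model of \cite{xu} has $k=1$ and $N=0$.
\item A rate of $R$ bits per block is \emph{achievable} if there are protocols with keys $K_A,K_B\in\{1,\dots,\lceil2^{nR}\rceil\}$ such that, for every $\mathcal J$,
\begin{align}
&\Pr(K_A\neq K_B)\to0,\qquad H(K_A)\geq nR-o(n),\nonumber\\
&I(K_A;V_{\mathcal J},V_E,F)=o(n).\label{req}
\end{align}
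\item Let $C(P)$ be the supremum of the achievable rates and let $\Lambda=\frac12\log P$. The optimal multiplexing gain is $d=\lim_{P\to\infty}C(P)/\Lambda$, normalized as in \cite{lai,xu}. Our lower bounds hold for the limit inferior and our upper bounds for the limit superior.
\end{itemize}

Put $\Delta=P^{-1/2}$. We write $U=O_p(r)$ if $U/r$ is bounded in probability as $P\to\infty$. Differential entropy is denoted by $\dent$. In the converses, the constants $c$ and those in $O(n)$ depend neither on $P$ nor on the protocol.

\section{Optimal Multiplexing Gain of the Network}
\begin{theorem}\label{main}
For all $M$ and $T$ we have $d\leq T-1$, even if the relays are trusted. If $M\geq k+2N+2$, then
\begin{equation}
d=T-1 .
\end{equation}
In particular, this holds for $k=1$, $N=0$ and every $M\geq3$.
\end{theorem}

Achievability is proved by turning each pair of blocks into $2(T-1)$ real numbers that both users know and the adversary does not. The converse merges the relays with Bob and reduces the network to a scalar channel with an unknown gain.

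\subsection{Proof of Achievability}
Assume first that $T\geq3$. Signals are measured in units of $\sqrt P$, so every noise is $O_p(\Delta)$. A published real number is rounded to a multiple of $\Delta$, and is replaced by $0$ if its magnitude exceeds $\log P$. For an $O_p(1)$ quantity this causes an $O_p(\Delta)$ error.

\smallskip\noindent\hrulefill

\noindent{\bf Algorithm 1:} Key Generation with Hidden Pilots

\noindent Step 1: Signalling (in every block).
\begin{itemize}
\item In symbol 1, Alice and Bob both send $1$.
\item In symbol 2, Alice sends a private $a$, uniform on $[-1,-\frac12]$, and Bob sends a private $b$, uniform on $[\frac12,1]$.
\item In symbol 3, relay 1 sends $1$.
\item In symbols $4,\dots,T$, all relays send independent $\mathcal N(0,1)$ values.
\end{itemize}
Step 2: Key Agreement (after the last block).
\begin{itemize}
\item Each relay publishes its outputs from symbols 1 and 2.
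\item From public data, the blocks are grouped into rounds of $\ell$ blocks. In each round, relay $i$ is assigned a subspace $\mathcal S_i\subseteq\mathbb R^\ell$.
\item For each position $t\geq4$, relay $i$ takes the vector of its $\ell$ inputs at that position and publishes the component orthogonal to $\mathcal S_i$.
\item Alice and Bob estimate a common vector $\Theta\in\mathbb R^D$ in each round.
\end{itemize}
Step 3: Key Distillation. Alice quantizes her estimates and applies random binning.

\noindent\hrulefill\smallskip

\subsubsection{Key Agreement}
We will establish two properties of a round.
\begin{itemize}
\item[(P1)] $\Theta=O_p(1)$, and each user can compute $\Theta+O_p(\Delta)$.
\item[(P2)] For each $\mathcal J$, some variable $E$ determines everything the adversary observes in the round, and $\Theta$ has a conditional density $f$ with $f(\Theta|E)=O_p(1)$.
\end{itemize}

{\bf The pilots:} The first two outputs of relay $i$ are noisy versions of $u_i=h_i+g_i$ and $v_i=ah_i+bg_i$. Hence
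\begin{equation}\label{gains}
h_i=\frac{v_i-bu_i}{a-b},\qquad g_i=\frac{v_i-au_i}{b-a}.
\end{equation}
Alice learns $h_1$ in symbol 3. She computes $g_1=u_1-h_1$, then $b=(v_1-ah_1)/g_1$, and then all gains from \eqref{gains}. These maps are smooth near almost every point, so her errors are $O_p(\Delta)$. Bob does likewise.

The adversary cannot find $(a,b)$. Let $w$ collect all pairs $(u_i,v_i)$ and the corresponding pairs at Eve's antennas. Let $\Omega$ consist of $w$ and the noises in these outputs. Given $\Omega$, the density of $(a,b)$ is proportional to $|a-b|^{-M-N}$ times the Gaussian density of the gains determined by \eqref{gains}. This function is continuous on a compact rectangle. The conditional density is therefore bounded by a finite number $\beta(w)$, whose law does not depend on $P$.

{\bf The relay symbols:} Since the users know the gains, they can subtract the effect of the published components up to $O_p(\Delta)$. We may therefore proceed as if relay $i$ had sent a standard Gaussian vector in $\mathcal S_i$. Given the $\Omega$'s, this vector is independent of the published component.

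Let $E$ consist of the $\Omega$'s of the round, the unrounded published components, the inputs of the relays in $\mathcal J$, the gains from the relays to Eve, and the adversary's remaining outputs and noises. Given $E$, the pairs $(a,b)$ of the different blocks are independent of each other and of the relay symbols, and their densities are as above. The positions $t\geq4$ are treated alike, so we suppress $t$. We take $\ell=2$ and mark the second block with primes.

{\bf Case $k=1$, $N=0$:} This case is covered by the general one below, but it has a simpler solution that pairs consecutive blocks. Using the first three coordinates of each vector, put
\[
\lambda=u\times v=(b-a)\,h\times g .
\]
Then $\sum_{i\leq3}h_i\lambda_i=\sum_{i\leq3}g_i\lambda_i=0$. For $i\leq3$, let $\mathcal S_i$ be a line containing the public estimate of $(\lambda_i,\lambda_i')$. For $i>3$, let $\mathcal S_i=\{0\}$.

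Up to $O_p(\Delta)$, relay $i\leq3$ has sent $\xi_i\cdot(\lambda_i,\lambda_i')$. Given $\Omega$ and $\Omega'$, the $\xi_i$ are independent Gaussians with variances $1/(\lambda_i^2+\lambda_i'^2)$. In the first block Alice obtains
\[
\sum_{i\leq3}h_i\lambda_i\xi_i=h_1\lambda_1(\xi_1-\xi_3)+h_2\lambda_2(\xi_2-\xi_3),
\]
and in the second she obtains the same expression with primed coefficients.

The ratio $h_1\lambda_1/(h_2\lambda_2)$ is a nonconstant rational function of the gains, so its law has no atoms. As the blocks are independent, the two equations are almost surely independent. The law of their matrix does not depend on $P$. Thus Alice finds both differences up to $O_p(\Delta)$, and so does Bob.

Let $\Theta$ consist of $(a,b,a',b')$ and the two differences at each position. Then
\[
D=4+2(T-3)=2(T-1),
\]
and (P1) holds. Given any single $\xi_m$, the two differences have a nondegenerate Gaussian law. This gives (P2).

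{\bf General case:} Call the published pilot outputs of a block its \emph{label}. Labels take finitely many values, with some law $\mu$. Fix $\delta>0$. Alice publishes $\lfloor(1-\delta)n/2\rfloor$ independent samples from $\mu$. The $r$-th round uses the first two blocks, not already taken, whose label is the $r$-th sample.

With an unlimited supply of blocks, the rounds are i.i.d. The two blocks of a round are independent given their common label, and each has the original law of a block. Given the labels of the rounds, the unused blocks and the order of the labels are independent of the rounds. By the law of large numbers, $n$ blocks suffice with probability tending to one. Otherwise the users output arbitrary keys, which does not affect \eqref{req}.

Let every $\mathcal S_i$ be spanned by $(1,1)$. In effect, relay $i$ has sent the same Gaussian value $x_i$ in both blocks. Put
\[
p=\sum_iu_ix_i,\qquad q=\sum_iv_ix_i .
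\]
Equal labels imply $(u_i',v_i')=(u_i,v_i)+O_p(\Delta)$. By \eqref{gains}, up to $O_p(\Delta)$,
\begin{align*}
\text{Alice obtains}\quad&\frac{q-bp}{a-b}\ \text{ and }\ \frac{q-b'p}{a'-b'},\\
\text{Bob obtains}\quad&\frac{q-ap}{b-a}\ \text{ and }\ \frac{q-a'p}{b'-a'}.
\end{align*}
Given $(\Omega,\Omega',b')$, the density of $b$ is at most $\beta(w)$. Hence $1/|b-b'|=O_p(1)$, and likewise $1/|a-a'|=O_p(1)$. Both users can therefore solve for $(p,q)$. Let $\Theta$ consist of $(a,b,a',b')$ and the pair $(p,q)$ at each position. Again $D=2(T-1)$, and (P1) holds.

At each position, Eve observes $2N$ linear combinations of the $x_i$. Restrict these combinations, together with $p$ and $q$, to the $M-k\geq2N+2$ relays outside $\mathcal J$. The resulting coefficient matrix has a joint density that does not depend on $P$, so it almost surely has full row rank. Given $E$, the pair $(p,q)$ is thus a nondegenerate Gaussian, and the law of its covariance does not depend on $P$. This gives (P2).

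\subsubsection{Key Distillation}
\begin{lemma}\label{distill}
If the rounds are i.i.d.\ and satisfy (P1) and (P2), then $(D-o(1))\Lambda$ key bits per round are achievable as $P\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $B=\log P$. Let $U$ be Alice's estimate, rounded and truncated like a published number. Its alphabet has logarithmic size $(D+o(1))\Lambda$. With probability $1-o(1)$, it is within $B\Delta$, in the maximum norm, of both $\Theta$ and Bob's estimate $\Theta_B$. Fano's inequality with a list of size $(2B+1)^D$ gives $H(U|\Theta_B)=o(\Lambda)$.

Put $J=\Delta^{-D}B^{-D-2}$. The set $\mathcal L=\{u:\Pr(U=u|E)\geq1/J\}$ has at most $J$ elements. Therefore
\begin{align*}
\Pr(U\in\mathcal L)\leq{}&\Pr(\|U-\Theta\|_\infty>B\Delta)+\Pr(f(\Theta|E)>B)\\
&+BJ(2B\Delta)^D=o(1).
\end{align*}
It follows that $H(U|E)\geq(1-o(1))\log J=(D-o(1))\Lambda$.

Now fix $P$. Alice publishes a random bin index of her sequence of $U$'s, at rate just above $H(U|\Theta_B)$. She uses an independent random bin index as the key. By Slepian--Wolf coding and privacy amplification \cite{ac,bennett}, every key rate below $H(U|E)-H(U|\Theta_B)$ has vanishing error and normalized leakage, on average over the binning. There are finitely many sets $\mathcal J$, so one binning serves all of them.
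\end{IEEEproof}

Each round uses two blocks. Letting $\delta\to0$ gives $d\geq T-1$ for $T\geq3$.

For $T=2$, omit symbol 2 of the algorithm and take $\Theta=h_1$ in each block. Alice measures it, and Bob computes it as $u_1-g_1$. Given all the $u_i$, it is a nondegenerate Gaussian, so Lemma~\ref{distill} gives $d\geq1$. For $T=1$ there is nothing to prove.

\subsection{Proof of Converse}
We compare the law $\mathcal P$ of a protocol with its law $\mathcal Q$ when it is run on a different channel. The first lemma is the relative entropy form of the bound in \cite{tyagi}.

\begin{lemma}\label{aux}
Let $E$ be a constant, or the view of a relay from which the key is hidden. If $V_A$ and $V_B$ are independent given $(E,F)$ under $\mathcal Q$, then $nR\leq D(\mathcal P\|\mathcal Q)+o(n)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{req} and Fano's inequality,
\[
nR\leq I(K_A;K_B|E,F)+o(n)\leq I(V_A;V_B|E,F)+o(n).
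\]
A conditional mutual information is at most the divergence from any law with the corresponding conditional independence.
\end{IEEEproof}

The terminals use the same functions under both laws. Hence $\log(d\mathcal P/d\mathcal Q)$ is a sum over blocks of log-ratios of channel likelihoods, evaluated at the realized inputs. This remains true when the inputs are adaptive.

Fix $\eta>0$ and define the probability density
\[
\psi(y)=\tfrac\eta2(1+|y|)^{-1-\eta}.
\]
Let $\varphi$ be the standard Gaussian density on $\mathbb R^L$.

\begin{lemma}\label{scalar}
Let $S$ have a bounded density $p_S$ and finite mean. Let $Y=S\xi+Z\in\mathbb R^L$, where $L\geq1$, $Z$ is standard Gaussian, and $\xi$ may depend on $(S,Z)$. Put $p(y|\xi)=\int p_S(s)\varphi(y-s\xi)\,ds$. Then, for $P\geq1$,
\[
\E\log\frac{p(Y|\xi)}{\prod_t\psi(Y_t)}\leq\big((1+\eta)L-1\big)\Lambda+c\big(1+\Delta\,\E\|\xi\|\big).
\]
\end{lemma}
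\begin{IEEEproof}
We have $p(y|\xi)\leq1$. Integrating the Gaussian over $s$ also gives $p(y|\xi)\leq\sup p_S/\|\xi\|$. Hence $p(y|\xi)\leq c/(1+\|\xi\|)$. It remains to apply
\begin{align}
1+|Y_t|&\leq(1+\|\xi\|)(1+|S|+|Z_t|),\nonumber\\
\log(1+\|\xi\|)&\leq\Lambda+\Delta\|\xi\|\log e.\label{est}
\end{align}
\end{IEEEproof}

Write $h_i=\sigma_iz_i$ with $z$ standard Gaussian. Put $S=\|z\|\max_i\sigma_i$ and $\hat h=h/S$. Then $S$ has a bounded density, $\hat h$ is independent of $S$, and $\|\hat h\|\leq1$.

Merge Bob and all relays into one party, which draws $\hat h$ and $g$ itself. This party and Alice can simulate the network over the scalar channel $Y=S\xi+Z$, used in one direction per symbol.
\begin{itemize}
\item When Alice listens, the party sends $\xi=\sum_i\hat h_iX_i$.
\item When Alice transmits, she sends $\xi=X_A$. The party forms the relay outputs as $\hat hY+gX_B$ plus Gaussian noise of covariance $I-\hat h\hat h^{\mathsf T}$.
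\end{itemize}
The party produces all other outputs locally.

Under $\mathcal Q$, replace every $Y$ by an independent sample from $\psi$. The two parties' views are then independent given $F$. By the power constraint, the terms $\Delta\,\E\|\xi\|$ sum to $O(n)$ over the blocks. Lemmas~\ref{aux} and~\ref{scalar} with $L=T$ give
\[
R\leq\big((1+\eta)T-1\big)\Lambda+c .
\]
Let $P\to\infty$ and then $\eta\to0$. No secrecy from the relays was used, and Theorem~\ref{main} is proved.

\begin{Remark}
The theorem tolerates links between the relays. If these have independent Gaussian gains, each colluding relay acts as one more antenna of Eve. With $N=0$, the gain $T-1$ is then achieved for $M\geq3k+2$. For example, five non-colluding relays suffice.
\end{Remark}

\section{Key Generation under Time Division}
We now impose the time-division rule of \cite{xu}, while allowing arbitrary signals.

\begin{theorem}\label{td}
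For $k=1$, $N=0$ and all $M\geq2$ and $T\geq1$, the optimal multiplexing gain of time-division protocols is $(M-1)(T-1)/M$.
\end{theorem}
\begin{IEEEproof}
For achievability, a round consists of $M$ blocks. In the $i$-th block, relay $i$ sends $(1,x_{i,2},\dots,x_{i,T})$ with independent standard Gaussian entries. Each user divides by its first output. The differences $x_{i,t}-x_{M,t}$, for $i<M$ and $t\geq2$, satisfy (P1) and (P2) with $D=(M-1)(T-1)$. Apply Lemma~\ref{distill}.

For the converse, fix a relay $m$ and take $E=V_m$. In a given block, let $T_i$ be the number of symbols sent by relay $i$. Under $\mathcal Q$, Alice's outputs from the relays $i\neq m$ are replaced by independent samples from $\psi$. We distinguish two kinds of blocks and compute the coefficient of $\Lambda$ in the divergence, up to $\eta T$.

Suppose Alice does not transmit in the block. Then we make no other change. For $i\neq m$, the gain $h_i$ enters only the $T_i$ replaced outputs. By Lemma~\ref{scalar} with $S=h_i$, the coefficient is at most $\sum_{i\neq m}(T_i-1)^+$.

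Suppose Alice does transmit, so that $\sum_iT_i\leq T-1$. Put $\rho_i=h_i/h_m$ for $i\neq m$, and include $(h_m,\rho)$ in both laws. We make two further changes under $\mathcal Q$.
\begin{itemize}
\item The variables $h_m$ and $\rho$ keep their marginals but are independent. This costs
\[
I(h_m;\rho)=\dent(\rho)-\dent\big((h_i)_{i\neq m}\big)+(M-1)\E\log|h_m|,
\]
which is finite because each $\rho_i$ is Cauchy.
\item When Alice transmits, relay $i\neq m$ receives $\rho_iY_m$ plus independent $\mathcal N(0,1+\rho_i^2)$ noise. Under $\mathcal P$ we have $Y_i-\rho_iY_m=Z_i-\rho_iZ_m$, so each such output costs $\frac12\E\log(1+\rho_i^2)<\infty$.
\end{itemize}
By \eqref{est}, each replaced output of Alice costs at most $(1+\eta)\Lambda+c(1+\Delta\,\E|X_i|)$. The coefficient is therefore at most $\sum_{i\neq m}T_i$.

Under $\mathcal Q$, Alice exchanges signals only with relay $m$. Her view is thus independent of Bob's given $(V_m,F)$, and Lemma~\ref{aux} applies. In either kind of block, the coefficients sum over $m$ to at most $(M-1)(T-1)$. Adding the $M$ bounds gives
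\[
MR\leq\big((M-1)(T-1)+\eta MT\big)\Lambda+c .
\]
Let $P\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\section{Key Generation with Two Relays}
The next theorem shows that the three relays in Theorem~\ref{main} cannot be reduced to two when $T>9$.

\begin{theorem}\label{two}
Let $M=2$, $k=1$, $N=0$ and $T\geq3$, with relays that overhear while transmitting. Then
\[
2T/3\leq d\leq\min\{T-1,\ 2T/3+2\}.
\]
\end{theorem}

\subsection{Proof of Achievability}
Run Algorithm 1 on rounds of three consecutive blocks. Let $\mathcal S_1=\mathcal S_2$ be the plane of vectors with zero sum. In each block put $\gamma=h_1g_2-h_2g_1$. The noise-free outputs $y_A,y_B$ and the inputs $x_1,x_2$ satisfy
\[
x_1=\frac{g_2y_A-h_2y_B}{\gamma},\qquad x_2=\frac{h_1y_B-g_1y_A}{\gamma}.
\]
Summing over the three blocks makes the left sides vanish. Both users can therefore estimate
\begin{align*}
\kappa_1&=\sum g_2y_A/\gamma=\sum h_2y_B/\gamma,\\
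\kappa_2&=\sum g_1y_A/\gamma=\sum h_1y_B/\gamma .
\end{align*}

Given the gains and relay 1's inputs, $(\kappa_1,\kappa_2)$ equals $\sum(g_2h_2,g_1h_2)\,x_2/\gamma$ plus a known term. This map is invertible on $\mathcal S_2$ if the three blocks' vectors $(\gamma,g_2h_2,g_1h_2)$ are linearly independent. The three entries are linearly independent polynomials in the gains, so this holds almost surely. For secrecy from relay 2, use $(\gamma,g_2h_1,g_1h_1)$ instead.

Let $\Theta$ consist of the three pairs $(a,b)$ and the pair $(\kappa_1,\kappa_2)$ at each position. Its density given $E$ is the product of the pilot densities and nondegenerate Gaussian densities, whose covariances are determined by the gains. Thus (P1) and (P2) hold with $D=6+2(T-3)=2T$. Lemma~\ref{distill} gives $d\geq2T/3$.

\subsection{Proof of Converse}
The bound $T-1$ is part of Theorem~\ref{main}. For the other bound, we show that $2T$ signal dimensions per block must contain three copies of the key: one shared by the users, and one hidden from each relay.

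{\bf An enhanced model:} In each block put
\[
\mathbf R=\begin{pmatrix}1&h_2/h_1\\1&g_2/g_1\end{pmatrix}.
\]
Let $\Gamma$ collect $\mathbf R$, $\lceil|h_1|\rceil$ and $\lceil|g_1|\rceil$ over all blocks. Reveal $\Gamma$ to everyone, the $h_1$'s to Alice, and the $g_1$'s to Bob. The last two sequences are independent given $\Gamma$, so they act as local randomness. The protocol itself is unchanged.

Put $\tau^{-1}=2(\|\mathbf R\|+\lceil|h_1|\rceil+\lceil|g_1|\rceil)$, and let $\nu$ denote fresh standard Gaussian noise. We split the channel noise in each symbol as follows, writing pairs as column vectors.
\begin{itemize}
\item If at most one user transmits, set
\begin{align*}
(W_A,W_B)&=\mathbf R\,(X_1,X_2)+\tau\nu,\\
(W_1,W_2)&=\mathbf R^{-1}(W_A,W_B).
\end{align*}
A listening user receives $h_1W_A$ or $g_1W_B$, respectively, plus independent noise.
\item If both users transmit, set
\begin{align*}
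(W_A,W_B)&=(h_1X_A,g_1X_B)+\tau\nu,\\
(W_1,W_2)&=\mathbf R^{\mathsf T}(W_A,W_B).
\end{align*}
The relays receive $(W_1,W_2)$ plus independent noise.
\item If only Alice transmits, also set $W_0=h_1X_A+\tau\nu$. The relays receive $(1,h_2/h_1)W_0$ plus independent noise. Define $W_0$ symmetrically if only Bob transmits.
\end{itemize}
By the choice of $\tau$, the remaining noise can be taken Gaussian with covariance between $\frac34I$ and $I$, so as to reproduce the original channel. From now on each $W$ denotes the whole sequence, and $G=(\Gamma,F,W_0)$. The logarithms of $\tau$, and of the absolute entries and singular values of $\mathbf R$, are integrable.

We need three facts.

(i) Each user interacts with the rest of the network only through $G$ and its own $W$. Hence $K_A-W_A-W_B-K_B$ is a Markov chain given $G$. With Fano's inequality, this gives
\begin{align}
H(K_A|W_A,G)&=o(n),\nonumber\\
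I(W_A;W_B|G)&\geq H(K_A|G)-o(n).\label{markov}
\end{align}

(ii) Let $\mathcal V$ consist of all gains, all views and $F$. Given $\mathcal V$, the $\nu$'s are independent Gaussians with covariances between $\frac34I$ and $I$. So any of $W_0,W_1,W_2$, conditioned on $\mathcal V$ and on any of the others, has differential entropy at least $-O(n)$.

(iii) For $m=1,2$,
\begin{equation}\label{xi}
H(K_A|W_m,G)\geq\Xi-O(n),\qquad\Xi=nR-2n\Lambda .
\end{equation}
To prove this, start from $H(K_A|V_m,F)\geq nR-o(n)$ and add $\Gamma$, and then $(W_0,W_m)$, to the conditioning.

Let $\mathbf V$ denote all the original views and $F$. Adding $\Gamma$ costs at most
\[
I(\Gamma;\mathbf V)\leq I(\Gamma;h_1,g_1)+I(h_2,g_2;\mathbf V|h_1,g_1),
\]
where the gains are taken over all blocks. The first term is $O(n)$, as in the proof of Theorem~\ref{td}. Given $\mathbf V$ and the $(h_1,g_1)$'s, the pairs $(h_2,g_2)$ are independent Gaussians. In block $j$, the posterior precision exceeds the prior precision by a matrix of trace at most $2\mathcal E_j$, where $\mathcal E_j$ is the energy transmitted in that block. The second term is thus at most
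\[
\sum_j\E\log(1+c\,\mathcal E_j)\leq2n\Lambda+O(n).
\]

Each entry of $W_0$ and $W_m$ differs from a function of $(V_m,F,\Gamma)$ by a noise whose variance given $\Gamma$ is bounded by a quantity with integrable logarithm. That function is either the relay's input or a multiple of its output. Together with (ii), this shows that adding $(W_0,W_m)$ costs at most
\[
\dent(W_0,W_m|V_m,F,\Gamma)-\dent(W_0,W_m|\mathcal V)=O(n).
\]
This proves \eqref{xi}.

{\bf Counting dimensions:} Given $\Gamma$, the pair $(W_1,W_2)$ determines $W_A$. Hence \eqref{markov}, (ii) and \eqref{xi} give
\begin{align*}
\dent(W_2|W_1,G)&=I(W_2;K_A|W_1,G)+\dent(W_2|W_1,G,K_A)\\
&\geq\Xi-O(n).
\end{align*}
The same bound holds with the relays exchanged. Therefore
\begin{align*}
\dent(W_A,W_B|G)&\geq\dent(W_1,W_2|G)-O(n)\\
&\geq\dent(W_1|W_2,G)+\dent(W_2|W_1,G)-O(n)\\
&\geq2\,\Xi-O(n).
\end{align*}
By \eqref{markov} and \eqref{xi}, we also have $I(W_A;W_B|G)\geq\Xi-O(n)$.

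Finally, the Gaussian entropy bound given $\Gamma$, the power constraint and Jensen's inequality show that $\dent(W_A|G)$ and $\dent(W_B|G)$ are each at most $nT\Lambda+O(n)$. Thus
\begin{align*}
2nT\Lambda+O(n)&\geq I(W_A;W_B|G)+\dent(W_A,W_B|G)\\
&\geq3\,\Xi-O(n).
\end{align*}
This gives $R\leq(2T/3+2)\Lambda+c$ and proves Theorem~\ref{two}.

\begin{Remark}
Only this upper bound needs the assumption that a transmitting relay can overhear, and it fails without it. One could otherwise deafen relay 2 by scheduling it to transmit zeros. After a pilot from relay 1, the users would send Gaussian values $x_A,x_B$ together for $T-1$ symbols, and relay 1 would publish $h_1x_A+g_1x_B$. Lemma~\ref{distill} with $\Theta=h_1x_A$ then gives the gain $T-1$. This is essentially the single-relay method of \cite{shimizu,aldaghri}.
\end{Remark}

\section{Conclusion}
For the wireless network of \cite{xu} with non-colluding relays, the optimal multiplexing gain is $(M-1)(T-1)/M$ under time division, and $T-1$ with simultaneous transmission and $M\geq3$. With two relays that can always overhear, one third of the gain is lost as $T$ grows. The additive constant for two relays remains open, as does the gain against larger adversaries when $M<k+2N+2$.

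\end{document}
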